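# Learning Bounds for Importance Weighting with Adaptive Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes, Mansour and Mohri bounded the error of importance weighting on $m$ independent points in terms of the second moment $d$ of the weights and the pseudo-dimension $p$ of the losses. Known tools sharpen their rate $m^{-3/8}$ to the optimal $m^{-1/2}$. This paper obtains the optimal rate without independence: each point may come from a source that depends arbitrarily on the past. We first show that the standard weighted loss then loses exactly a factor $\sqrt{\log(m/dp)}$ in the worst case. We then construct an estimator whose error is $O(\sqrt{d(p+\log(1/\delta))/m})$ with probability $1-\delta$, on both sides and for all hypotheses at once. It uses only the labeled sample and the weight functions. The second moment need only be bounded on average along the realized sequence of sources. The result extends to weights of infinite variance.

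## 1 Introduction

Training data is often gathered by a process that reacts to what it has already seen. Active learners query near their current decision boundary [4], adaptive experiments favor treatments that look promising [5, 22], and adaptive Monte Carlo methods refit their proposal to past draws [11]. The source distribution $Q_t$ of the $t$th point then differs from the target $P$, and it is itself a function of the earlier points. The usual correction multiplies the loss at that point by the *importance weight* $w_t=dP/dQ_t$.

For independent draws from a single source $Q$, Cortes, Mansour and Mohri [10, Theorem 3] showed that this correction can succeed with unbounded weights. Let $d=d_2(P\|Q)$ be the second moment of the weights and $p$ the pseudo-dimension of the losses. With probability at least $1-\delta$, the risk and the weighted empirical loss of every hypothesis satisfy

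$$R(h)\le \widehat R_w(h)+2^{5/4}\sqrt d\,\Big(\frac{p\log(2me/p)+\log(4/\delta)}{m}\Big)^{3/8}. \tag{1}$$

Relative deviation bounds give the rate $m^{-1/2}$ up to logarithms [10, 9]. The logarithms disappear when the one-sided inequality of Eshima, Esposito and Paudice [13, Corollary 3.14] is combined with classical chaining. The last term of (1) then becomes

$$C\sqrt{\frac{d\,(p+\log(1/\delta))}{m}}. \tag{2}$$

No method has a better worst-case rate. We ask whether (2) can be kept when the independence assumption is dropped.

The standard weighted loss does not keep it. Consider a sampler that undersamples two small regions, observes which of them received fewer points, and uses the outcome to pick the next two regions. Each step uses only a bounded second moment. Yet a class of VC dimension one can contain a hypothesis that collects the chance deficits of all the steps.

We determine the exact order of this effect and then remove it. At constant confidence, for adaptive sources with second moment at most $d$, the worst-case errors are as follows.

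| Estimator | Error | Upper bound | Lower bound |
|---|---|---|---|
| Standard weighted loss | $\sqrt{dp\log(m/dp)/m}$ | Theorem 2 | Proposition 1 |
| Estimator of Section 5 | $\sqrt{dp/m}$ | Theorem 3 | classical, see Section 5.3 |

Theorem 3 is our main result. It gives the full bound (2), on both sides, with no restriction on the dependence.

The closest work on dependent data concerns adaptive experiments. Bibaut et al. [5] analyze weighted risk minimization under deterministic bounds on the weights and a bracketing entropy condition. Zhan et al. [22] also bound the weights deterministically and assume independent contexts. See [21] for uniform martingale bounds that exploit VC structure in such experiments. Sequential complexities [19] allow arbitrary dependence, but their worst-case values need not vanish in VC dimension one.

In smoothed online learning, Haghtalab, Roughgarden and Shetty [16] couple adaptive samples with independent ones when $dQ_t/dP$ is bounded. Block and Polyanskiy [6] extend this to $f$-divergences, and also study uniform importance sampling with independent data. These smoothness conditions limit oversampling, whereas ours limits undersampling. To our knowledge, neither rate in the table was known under a moment condition alone.

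As in [10], the weight functions are known to the learner. The distributions $P$ and $Q_t$ are not, and no unlabeled sample is available.

Section 2 sets up the model. Section 3 states a deviation bound for bounded weights, on which all our upper bounds rest. Section 4 gives matching bounds for the standard weighted loss. Section 5 presents the new estimator and proves the main result. The Appendix proves the deviation bound and the lower bound.

## 2 Preliminaries

Let $X$ be the input space, $H$ a hypothesis set, and $L_h\colon X\to[0,1]$ the loss of $h\in H$. Random labels are covered by letting $x$ stand for a labeled example. We write $P[\varphi]$ for the expectation of $\varphi$ under $P$, so that $R(h)=P[L_h]$. Throughout, $G=\{L_h:h\in H\}$ has pseudo-dimension at most $p$, with $p\ge1$.

To avoid questions of measurability, all spaces are standard Borel and $H$ is countable, with a fixed enumeration. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\delta\in(0,1)$.

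### 2.1 Adaptive sources and importance weights

Let $(\mathcal F_t)_{t=0}^m$ be a filtration. The point $x_t$ is $\mathcal F_t$-measurable and has conditional law $Q_t$ given $\mathcal F_{t-1}$. A random function on $X$ is *known at time $t$* if it is jointly measurable with respect to $\mathcal F_t$ and $x$. A sequence $(u_t)$ is *predictable* if each $u_t$ is known at time $t-1$.

We assume $P\ll Q_t$ and fix finite predictable versions of $w_t=dP/dQ_t$. Thus $Q_t[w_t\varphi]=P[\varphi]$. The weighted empirical loss is

$$\widehat R_w(h)=\frac1m\sum_{t=1}^m w_t(x_t)L_h(x_t).$$

### 2.2 Rényi divergences

For $\alpha>1$, the exponentiated Rényi divergence is $d_\alpha(P\|Q_t)=P[w_t^{\alpha-1}]^{1/(\alpha-1)}$. It is at least one and is non-decreasing in $\alpha$. The average second moment of the weights is

$$\bar d_2=\frac1m\sum_{t=1}^m d_2(P\|Q_t)=\frac1m\sum_{t=1}^m P[w_t].$$

These quantities are random. A statement "with probability at least $1-\delta$, if $A$ then $B$" means that $\Pr[A\text{ and not }B]\le\delta$. The setting of [10] is the case $Q_t=Q$, where $\bar d_2=d_2(P\|Q)$.

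### 2.3 Covering numbers

Let $G^\pm=G\cup(G-G)$.

**Lemma 1.** *For every probability measure $\nu$ and $\epsilon\in(0,1]$, the classes $G$ and $G^\pm$ contain $\epsilon$-covers of themselves in $L_1(\nu)$ of sizes at most $(e/\epsilon)^{4p}$ and $(e/\epsilon)^{20p}$, respectively.*

*Proof.* By Haussler's theorem [17], an $\epsilon$-separated subset of $G$ has at most $e(p+1)(2e/\epsilon)^p\le(e/\epsilon)^{4p}$ elements. A maximal such set is a cover. The differences of an $\epsilon/2$-cover of $G$ form an $\epsilon$-cover of $G-G$. □

## 3 Learning Guarantees - Bounded Case

For predictable weights $u_t$ and a bounded function $\varphi$, define

$$M(\varphi)=\sum_{t=1}^m\big(u_t(x_t)\varphi(x_t)-Q_t[u_t\varphi]\big),$$

$$V(\varphi)=\sum_{t=1}^mQ_t[u_t^2\varphi^2],\qquad \widehat V(\varphi)=\sum_{t=1}^m u_t(x_t)^2\varphi(x_t)^2 .$$

The next bound concerns functions that are chosen from a finite set, except on a region of small mass where they vary over $G^\pm$. The logarithm in the bound depends on the mass of that region, which will be essential in Section 5.

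**Theorem 1.** *Let $\tau\ge1$ and $s,\mu>0$. Let $(u_t)$ be predictable with $0\le u_t\le\min(w_t,\tau)$. Let $A$ be a finite nonempty set of functions $X\to[-1,1]$, and let $b\colon X\to[0,1]$ satisfy $P[b]\le\mu$. Put*

$$k=p\log\Big(e+\frac{m\tau\mu}{s}\Big)+\log\frac{|A|}\delta .$$

*With probability at least $1-\delta$, every $\varphi=a+bg$ with $a\in A$, $g\in G^\pm$ and $\min(V(\varphi),\widehat V(\varphi))\le s$ satisfies*

$$|M(\varphi)|\le C\big(\sqrt{sk}+\tau k\big).$$

The proof is in Appendix A. We call $\tau$ the *cap*. If $u_t=0$ for $t\le t_0$, conditioning on $\mathcal F_{t_0}$ shows that $A$ and $b$ may be random, provided they are known at time $t_0$. The conclusion is then asserted on the event $P[b]\le\mu$.

## 4 Learning Guarantees - Unbounded Case

### 4.1 Upper bounds

The standard weighted loss already satisfies a bound of smaller order than (1), without independence.

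**Theorem 2.** *Let $d\ge1$. In each of the following two cases, with probability at least $1-\delta$, if the stated condition holds then*

$$R(h)\le\widehat R_w(h)+C\sqrt{dk/m}\qquad\text{for all }h\in H.$$

*(a) The condition is $\bar d_2\le d$, and $k=p\log(e+\frac m{dp})+\log\frac1\delta$.*

*(b) The condition is $\max_td_\alpha(P\|Q_t)\le d$ for a fixed $\alpha\in(2,3]$, and $k=\frac p{\alpha-2}+\log\frac1\delta$.*

*Proof.* We may assume $dk\le m$. We use Theorem 1 with $A=\{0\}$, $b=1$ and $\mu=1$.

(a) Take $\tau=\sqrt{dm/k}\ge1$, $u_t=w_t1_{w_t\le\tau}$ and $s=md$. Then $m\tau/s\le m/(dp)$, and $\bar d_2\le d$ implies $V(L_h)\le s$. Since the losses are non-negative,

$$R(h)-\widehat R_w(h)\le\frac1m\sum_tP(w_t>\tau)+\frac{|M(L_h)|}m\le\frac d\tau+C\Big(\sqrt{\frac{dk}m}+\frac{\tau k}m\Big)\le C\sqrt{\frac{dk}m}.$$

(b) Let $y_j=de^{j/(\alpha-2)}$, $B_0=[0,y_1]$, and $B_j=(y_j,y_{j+1}]$ for $j\ge1$. Then $P[w_t1_{w_t\in B_j}]\le s_j:=de^{-j}$. This follows from $d_2\le d_\alpha$ for $j=0$, and from Markov's inequality for $j\ge1$.

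Split $R(h)-\widehat R_w(h)$ according to the interval $B_j$ that contains the weight. For part $j$, let

$$\tau_j=\sqrt{\frac{s_jm}{(j+1)k}},\qquad u_t=w_t1_{w_t\in B_j,\ w_t\le\tau_j}.$$

As in (a), this part is at most $s_j/\tau_j+|M(L_h)|/m$. If $\tau_j<1$, then $j\ge1$ and $u_t=0$. Otherwise, apply Theorem 1 with cap $\min(\tau_j,y_{j+1})$, $s=ms_j$ and failure probability $2^{-j-1}\delta$. Since $\log(e+y_{j+1}/s_j)\le C(j+1)/(\alpha-2)$, part $j$ is in either case at most $C\sqrt{(j+1)s_jk/m}$. Summing over $j$ gives the result. □

### 4.2 Lower bound

By part (b), any moment above the second removes the logarithm. At the second moment itself the logarithm is necessary, and it also affects the hypothesis that is learned.

**Proposition 1 (lower bound).** *Let $p\ge1$ be an integer, $d\ge2$ and $m\ge Cdp$. Put $\varepsilon=c\sqrt{\frac{dp}m\log\frac m{dp}}$. There are a finite space, a target $P$, a class of zero-one losses of VC dimension $p$, and adaptive sources with $d_2(P\|Q_t)\le d$ for every $t$ and every history, such that each of the following events has probability at least $1/14$:*

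1. *Some $h\in H$ satisfies $R(h)-\widehat R_w(h)\ge\varepsilon$.*
2. *Every minimizer $\hat h$ of $\widehat R_w$ satisfies $R(\hat h)-\min_{h\in H}R(h)\ge\varepsilon$.*

The proof, given in Appendix B, makes the sampler of the introduction precise.

## 5 An alternative reweighting algorithm

The lower bound concerns one estimator only. The same data supports a better one.

**Theorem 3.** *Let $d\ge1$, $n=p+\log(1/\delta)$ and $\tau=\sqrt{dm/n}$. There is a deterministic estimator $\widetilde R$, computed from $d$, $n$, the losses $L_h(x_t)$ and the weights $w_{t'}(x_t)$ for $t'\le t\le m$, with the following property. With probability at least $1-\delta$, if*

$$\frac1m\sum_{t=1}^mP[\min(w_t,\tau)]\le d, \tag{3}$$

*and in particular if $\bar d_2\le d$, then*

$$\sup_{h\in H}\big|R(h)-\widetilde R(h)\big|\le C\sqrt{\frac{d\,(p+\log(1/\delta))}m}.$$

The estimator runs a chaining argument in time, from fine scales to coarse ones. After each block of rounds, it groups together the hypotheses that this block can compare with small variance, and it passes one representative per group to the next block. The groups are formed after the block has been sampled, so the sampler cannot concentrate that block's variance inside a group. The representatives are fixed before the next block begins, so a union bound over them is valid there.

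The main difficulty is that a short block sees nothing of the regions where its weights are large, and these regions may move. A region that is poorly sampled in one block is passed on without coarsening. A region that was well sampled and then ceases to be is estimated when it is next well sampled. That may never happen. However, each point stops being well sampled for good only once, so for most placements of the blocks this case carries little variance.

Estimating the links of a chain separately is an idea used for independent data by Bartl and Mendelson [2]. Giving each level its own sample comes from multilevel Monte Carlo [14]. Averaging over the position of a time window is reminiscent of selective prediction [12].

### 5.1 Definition of the estimator

Let $r=\sqrt{dn/m}$, so that $\tau r=d$ and $\tau n/m=r$. If $r>2^{-9}$, the theorem holds with $\widetilde R=0$. Assume therefore that $r\le2^{-9}$, and set

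$$\tau_i=2^{-9i^2}\tau,\qquad m_i=\lceil m/64^{i+1}\rceil,\qquad\epsilon_i=2^{-18i},\qquad m'=\lfloor m/2\rfloor .$$

Let $J\ge1$ be the largest integer with $\tau_J\ge d$. Since $m\ge r^{-2}\ge2^{18J^2}\ge64^{J+1}$, we have $m_i\le2m/64^{i+1}$ for $0\le i\le J$.

**Blocks.** Fix a *start* $T\in\{1,\dots,\lfloor m/4\rfloor\}$. Beginning at round $T$, lay out consecutive blocks $I_J,I_{J-1},\dots,I_0$, in this order, with $|I_i|=m_i$. They all end before round $m'$. Define

$$\theta_i(x)=\frac1{m_i}\sum_{t\in I_i}1_{w_t(x)\le\tau_i},\qquad\rho_i=1-\theta_i,$$

with $\theta_{J+1}=0$ and $\rho_{J+1}=1$. For $t\in I_i$, let $W_t=w_t(x_t)1_{w_t(x_t)\le\tau_i}$. Block $I_i$ estimates $P[\theta_i\varphi]$ by

$$\widehat E_i[\varphi]=\frac1{m_i}\sum_{t\in I_i}W_t\,\varphi(x_t).$$

**Representatives.** For $i=J,\dots,0$ we define functions $\varphi_i^g\colon X\to[0,1]$, a finite set $N_i\subseteq G$, and a map $\pi_i\colon G\to N_i$. For $g\in G$, put

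$$\varphi_J^g=g,\qquad\varphi_i^g=\theta_{i+1}\cdot\pi_{i+1}g+\rho_{i+1}\cdot g\quad(i<J).$$

Call $g$ and $g'$ *close at level $i$* if

$$\sum_{t\in I_i}W_t^2\,\big|\varphi_i^g(x_t)-\varphi_i^{g'}(x_t)\big|\le\epsilon_i\sum_{t\in I_i}W_t^2. \tag{4}$$

Scan $G$ in its fixed order, and add an element to $N_i$ whenever it is close to no element already added. Let $\pi_ig$ be the first element of $N_i$ close to $g$. Both $N_i$ and $\pi_i$ are known at the end of $I_i$.

**Corrections.** For $i<J$, let $b_i=\rho_i\theta_{i+1}$, which is known at the end of $I_i$. We estimate $P[b_ig]$ from later rounds.

Consider the rounds after $I_i$ and up to $m'$ at which $w_t(x)\le\tau_{i+1}$. Let $\chi_{i,t}(x)=1$ if $t$ is among the first $m_{i+1}$ of these rounds, and $\chi_{i,t}(x)=0$ otherwise. These functions are predictable. The part of $b_i$ that they fail to cover is

$$b_i'=b_i\Big(1-\frac1{m_{i+1}}\sum_t\chi_{i,t}\Big),$$

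which is known at time $m'$. Define

$$\widehat B_i[g]=\frac1{m_{i+1}}\sum_{t\le m'}\big(w_t\chi_{i,t}\,b_i\,g\big)(x_t)+\frac1{m-m'}\sum_{t>m'}\big(w_t1_{w_t\le8^{-i}\tau}\,b_i'\,g\big)(x_t). \tag{5}$$

**Recursion.** Set $\widehat F_J(g)=\widehat E_J[g]$ and, for $i<J$,

$$\widehat F_i(g)=\widehat E_i[\varphi_i^g]+\widehat F_{i+1}(g)-\widehat F_{i+1}(\pi_{i+1}g)-\widehat B_i[g-\pi_{i+1}g]. \tag{6}$$

Finally, $\widetilde R(h)$ is the lower median of $\widehat F_0(L_h)$ over all starts $T$.

### 5.2 Analysis

Write $\bar w=\frac1m\sum_t\min(w_t,\tau)$. This function does not depend on $T$, and (3) says that $P[\bar w]\le d$. The first two lemmas are deterministic.

**Lemma 2.** *For every start and $0\le i\le J$, $\log|N_i|\le Cp(i+1)$. If (3) holds, then for $0\le i\le J+1$,*

$$P[\rho_i]\le\mu_i:=64^{i+1}\,2^{9i^2}\,r .$$

*Proof.* If all $W_t$ with $t\in I_i$ vanish, then $|N_i|=1$. Otherwise, take an $\epsilon_i/4$-cover of $G$ for the probability measure proportional to $\sum_{t\in I_i}W_t^2\delta_{x_t}$. Assign to $g$ the pair of cover elements nearest to $g$ and to $\pi_{i+1}g$, omitting the second if $i=J$. Two functions with the same pair are close at level $i$. Hence $|N_i|\le(4e/\epsilon_i)^{8p}$ by Lemma 1.

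For $i\le J$, the inequality $1_{w_t>\tau_i}\le\min(w_t,\tau)/\tau_i$ gives $P[\rho_i]\le md/(m_i\tau_i)\le\mu_i$. The maximality of $J$ gives $\mu_{J+1}>1$. □

Call a start *good* if $P[b_i'\bar w]\le8d\cdot32^{-i}$ for all $i<J$.

**Lemma 3.** *If (3) holds, at least $7/8$ of the starts are good.*

*Proof.* Fix $i<J$ and $x\in X$. Call a round $t\le m'$ *light* if $w_t(x)\le\tau_{i+1}$. Let $t^*$ be the $m_{i+1}$th light round counted backward from $m'$, or $t^*=0$ if there are fewer light rounds than that. It does not depend on $T$. We always have $b_i'(x)\le\theta_{i+1}(x)\le1$. We sum $b_i'(x)$ over three kinds of starts.

- If $I_i$ ends before $t^*$, at least $m_{i+1}$ light rounds follow it, so $b_i'(x)=0$.
- At most $m_i+m_{i+1}$ starts satisfy $t^*\in I_{i+1}\cup I_i$.
- For the other starts, $I_{i+1}$ begins after $t^*$. Fewer than $m_{i+1}$ light rounds follow $t^*$. Each lies in $I_{i+1}$ for at most $m_{i+1}$ starts, and then contributes $1/m_{i+1}$ to $\theta_{i+1}(x)$. These starts contribute at most $m_{i+1}$ in total.

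The sum is thus at most $3m_i$. There are at least $m/5$ starts, so the average of $b_i'(x)$ is at most $15m_i/m\le64^{-i}/2$.

Multiplying by $\bar w(x)$ and integrating shows that the average of $P[b_i'\bar w]$ is at most $64^{-i}d/2$. By Markov's inequality, the $i$th condition fails for a fraction at most $2^{-i}/16$ of the starts. These fractions sum to at most $1/8$. □

We will also use the event

$$\sum_{t=1}^mw_t(x_t)^2\,1_{w_t(x_t)\le\tau}\le3md. \tag{7}$$

**Lemma 4.** *Fix a start $T$. With probability at least $1-\delta/8$, if (3) and (7) hold and $T$ is good, then for all $g\in G$:*

*(a) $\big|\widehat E_i[\varphi]-P[\theta_i\varphi]\big|\le C4^{-i}r$ for $0\le i\le J$ and $\varphi=\varphi_i^g-\varphi_i^{\pi_ig}$. For $i=0$, this also holds with $\varphi=\varphi_0^g$.*

*(b) $\big|\widehat B_i[g]-P[b_ig]\big|\le C4^{-i}r$ for $0\le i<J$.*

*Proof.* At level $i$ we apply Theorem 1 at most three times, each with failure probability $2^{-i}\delta/48$. The total failure probability is at most $\delta/8$.

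In every application below, $\log|A|\le Cp(i+1)$ by Lemma 2. Because $\tau r=d$, the ratio $m\cdot\text{cap}\cdot\mu/s$ is in every application at most $2^{C(i+1)^2}$. Hence the parameter $k$ of Theorem 1 satisfies

$$k\le C(i+1)^2n .$$

(a) Take $u_t=w_t1_{w_t\le\tau_i}$ on $I_i$ and $u_t=0$ elsewhere, with cap $\tau_i$. Take

$$A=\theta_{i+1}\cdot\big(N_{i+1}\cup(N_{i+1}-N_{i+1})\big),\qquad b=\rho_{i+1},\qquad\mu=\mu_{i+1},\qquad s=3md\,\epsilon_i,$$

with $A=\{0\}$ if $i=J$. Both $A$ and $b$ are known before $I_i$ begins.

Each $\varphi$ in the statement belongs to $A+bG^\pm$ and satisfies $|\varphi|\le1$. By (4) and (7), $\widehat V(\varphi)\le s$. For $\varphi_0^g$, this follows from (7) alone, since $\epsilon_0=1$. Now $M(\varphi)/m_i=\widehat E_i[\varphi]-P[\theta_i\varphi]$, and its absolute value is at most

$$C\,\frac{\sqrt{sk}+\tau_ik}{m_i}\le C(i+1)^2\,64^i\big(2^{-9i}+2^{-9i^2}\big)r\le C4^{-i}r .$$

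(b) For the first sum in (5), take $u_t=w_t\chi_{i,t}$, with cap $\tau_{i+1}$, and

$$A=\{0\},\qquad b=b_i,\qquad\mu=\mu_i,\qquad s=\tau_{i+1}m_{i+1}\mu_i .$$

Since $\sum_t\chi_{i,t}\le m_{i+1}$ and $b_i\le\rho_i$, we have $V(b_ig)\le s$. The first term of (5) therefore differs from $P[(b_i-b_i')g]$ by at most $C(\sqrt{\mu_iy}+y)$, where

$$y=\frac{\tau_{i+1}k}{m_{i+1}}\le C(i+1)^2\,64^i\,2^{-9(i+1)^2}r .$$

Here $\mu_iy\le C(i+1)^2\,64^{-i}r^2$, so this error is at most $C4^{-i}r$.

For the second sum, take $u_t=w_t1_{w_t\le8^{-i}\tau}$ for $t>m'$ and $u_t=0$ otherwise. The cap is $8^{-i}\tau\ge\tau_i\ge1$. Take

$$A=\{0\},\qquad b=b_i',\qquad\mu=\mu_i,\qquad s=8md\cdot32^{-i}.$$

Since $T$ is good, $V(b_i'g)\le mP[b_i'\bar w]\le s$. The second term of (5) therefore differs from $P[b_i'g]$ by at most

$$C\,\frac{\sqrt{sk}+8^{-i}\tau k}{m}+\frac1{m-m'}\sum_{t>m'}P\big[b_i'1_{w_t>8^{-i}\tau}\big].$$

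The first part is at most $C(i+1)^2(32^{-i/2}+8^{-i})r\le C4^{-i}r$. The second is at most $2\cdot8^iP[b_i'\bar w]/\tau\le16\cdot4^{-i}r$. Adding the errors of the two terms gives (b). □

*Proof of Theorem 3.* First consider a start for which (3) and the conclusions of Lemma 4 hold. Let $F_i(g)=P[\theta_ig]$. For $i<J$,

$$g=\varphi_i^g+\theta_{i+1}(g-\pi_{i+1}g)\qquad\text{and}\qquad\theta_i\theta_{i+1}=\theta_{i+1}-b_i .$$

Hence $F_i$ satisfies the exact counterpart of (6):

$$F_i(g)=P[\theta_i\varphi_i^g]+F_{i+1}(g)-F_{i+1}(\pi_{i+1}g)-P[b_i(g-\pi_{i+1}g)].$$

Put $e_i=\widehat F_i-F_i$ and $\omega_i=\sup_{g\in G}|e_i(g)-e_i(\pi_ig)|$. Subtracting the last identity from (6) and using Lemma 4(b) gives, for $i<J$,

$$\Big|e_i(g)-\big(\widehat E_i[\varphi_i^g]-P[\theta_i\varphi_i^g]\big)\Big|\le\omega_{i+1}+C4^{-i}r. \tag{8}$$

Apply (8) to $g$ and to $\pi_ig$, and use Lemma 4(a). This gives $\omega_i\le2\omega_{i+1}+C4^{-i}r$. Lemma 4(a) also gives $\omega_J\le C4^{-J}r$. Therefore

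$$\omega_1\le Cr\sum_{i\ge1}2^{i-1}4^{-i}\le Cr .$$

Now (8) with $i=0$ and the last part of Lemma 4(a) give $|e_0(g)|\le Cr$. Since $|P[g]-F_0(g)|\le P[\rho_0]\le64r$, we obtain

$$\sup_{g\in G}\big|\widehat F_0(g)-P[g]\big|\le Cr. \tag{9}$$

It remains to show that (9) holds for a majority of the starts. Let $Y_t=\tau^{-2}w_t(x_t)^21_{w_t(x_t)\le\tau}\in[0,1]$. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathrm E\exp\Big(\sum_t\big(Y_t-2\,\mathrm E[Y_t\mid\mathcal F_{t-1}]\big)\Big)\le1 .$$

Under (3), $\sum_t\mathrm E[Y_t\mid\mathcal F_{t-1}]\le md/\tau^2=n$. So, with probability at least $1-\delta/2$, (3) implies $\sum_tY_t\le2n+\log(2/\delta)\le3n$, which is (7).

The expected fraction of starts for which the implication of Lemma 4 fails is at most $\delta/8$. With probability at least $1-\delta/2$, this fraction is at most $1/4$. On these two events, if (3) holds, Lemma 3 shows that at least $5/8$ of the starts satisfy (9). The median then satisfies the same bound for every $h$. □

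### 5.3 Consequences

Condition (3) involves only truncated weights, so the second moment need not be finite.

**Corollary 1.** *Let $\alpha\in(1,2]$, $D\ge1$ and*

$$r=\Big(\frac{D\,(p+\log(1/\delta))}m\Big)^{1-1/\alpha}.$$

*For a suitable choice of $d$ in Theorem 3, with probability at least $1-\delta$, if $\max_td_\alpha(P\|Q_t)\le D$ then $\sup_h|R(h)-\widetilde R(h)|\le Cr$. In that case, every $\hat h$ that minimizes $\widetilde R$ to within $r$ satisfies $R(\hat h)\le\inf_{h\in H}R(h)+Cr$.*

*Proof.* We may assume $Dn\le m$. Take $d=r^2m/n\ge D$, so that $\tau=rm/n$ and $(D/\tau)^{\alpha-1}=r$. Then

$$P[\min(w_t,\tau)]\le\tau^{2-\alpha}P[w_t^{\alpha-1}]\le\tau r=d,$$

which gives (3). The excess risk bound follows from the two-sided estimate. □

The rate of Theorem 3 is optimal even for independent data, by a classical argument. Agnostic learning of a binary class of VC dimension $p$, with excess risk $\varepsilon$ and failure probability $\delta$ both below $1/64$, requires at least $c(p+\log(1/\delta))/\varepsilon^2$ examples [1, Theorem 5.2].

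Let $Q$ draw from $P$ with probability $1/d$ and return a fixed dummy point otherwise. Then $d_2(P\|Q)=d$, and the weight function does not depend on $P$. With probability at least $1/2$, at most $2m/d$ of the $m$ points come from $P$. Conditioning on this event turns a learner for $Q$ into a learner that uses at most $2m/d$ examples from $P$ and fails at most twice as often. Thus, for $\delta<1/128$, no method improves on the order of $\min(1,\sqrt{dn/m})$.

## 6 Conclusion

A bound on the second moment of the importance weights suffices for learning at the optimal rate of the independent case, however the sources depend on the past. Standard weighted risk minimization can miss this rate by a factor $\sqrt{\log(m/dp)}$, and the estimator of Section 5 attains it from the same information.

That estimator takes $d$, $p$ and $\delta$ as inputs, has large constants, and is not designed to be computationally efficient. It also evaluates earlier weight functions at later points. We do not know whether the observed values $w_t(x_t)$ alone are enough.

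## A Deviation bound for predictable weights

We prove Theorem 1 by treating a finite cover with martingale inequalities, and the remainders by comparison with an independent sample. The comparison is a form of rejection sampling [20], in the spirit of the couplings of [16, 6].

**Lemma 5.** *Let $\tau\ge1$ and let $(u_t)$ be predictable with $0\le u_t\le\min(w_t,\tau)$. Adjoin to $X$ a point $\bot$ at which all functions vanish, and let $\Pi=\frac1{2\tau}P+(1-\frac1{2\tau})\delta_\bot$. On an extension of the probability space, there are independent $z_1,\dots,z_m$ with law $\Pi$ such that, for every bounded $\varphi$,*

$$M(\varphi)=2\tau\,\mathrm E\Big[\sum_t\big(\varphi(z_t)-\Pi[\varphi]\big)\,\Big|\,\mathcal F_m\Big].$$

*Proof.* Given $\mathcal F_m$, draw the $z_t$ independently from the laws $K_t$ whose restrictions to $X$ are

$$\frac{u_t(x_t)}{2\tau}\,\delta_{x_t}+\frac{w_t-u_t}{2\tau}\,Q_t .$$

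Each term is non-negative and has mass at most $1/2$. The remaining mass is placed on $\bot$.

The kernel $K_t$ is $\mathcal F_t$-measurable and $\mathrm E[K_t\mid\mathcal F_{t-1}]=\Pi$. Successive conditioning gives $\mathrm E\prod_tK_t(S_t)=\prod_t\Pi(S_t)$ for all measurable sets $S_t$. Thus the $z_t$ are independent with law $\Pi$. Finally,

$$2\tau\big(K_t[\varphi]-\Pi[\varphi]\big)=u_t(x_t)\varphi(x_t)-Q_t[u_t\varphi]. \qquad\square$$

We use symmetrization, the contraction principle and Dudley's entropy bound in their standard forms [7]. We also use the following consequence of Bousquet's version of Talagrand's inequality [8]. Let $\Psi$ be a countable class with $|\psi|\le2$ and $m\Pi[\psi^2]\le q$ for all $\psi\in\Psi$. Then $Z=\sup_{\psi\in\Psi}|\sum_t(\psi(z_t)-\Pi[\psi])|$ satisfies

$$\Pr\big[Z>2\,\mathrm EZ+C(\sqrt{qy}+y)\big]\le e^{-y}\qquad\text{for all }y\ge0. \tag{10}$$

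*Proof of Theorem 1.* Let $\Lambda=\log(e+m\tau\mu/s)$ and $q=s/\tau^2$. Apply Lemma 1 to the probability measure proportional to $bP$, with $\epsilon=\min(1,s/(m\tau\mu))$. This gives a set $G^\circ\subseteq G^\pm$ and a map $g\mapsto g^\circ$ from $G^\pm$ to $G^\circ$ such that

$$\log|G^\circ|\le Cp\Lambda,\qquad P\big[b\,|g-g^\circ|\big]\le\frac s{m\tau}.$$

If $P[b]=0$, a single function serves as $G^\circ$. Let $\Psi$ consist of all functions $b(g-g^\circ)$ and $b|g-g^\circ|$. Each $\psi\in\Psi$ satisfies $|\psi|\le2b$ and $m\Pi[\psi^2]\le q$.

*Step 1: the remainders on the independent sample.* We follow the usual localization argument [15]. Let $\mathfrak R=\mathrm E\sup_{\psi\in\Psi}|\sum_t\sigma_t\psi(z_t)|$, where the $\sigma_t$ are independent random signs. Put

$$S=4\sum_tb(z_t)^2,\qquad U=\sup_{\psi\in\Psi}\sum_t\psi(z_t)^2\le S .$$

Apply Lemma 1 to the probability measure proportional to $\sum_tb(z_t)^2\delta_{z_t}$, and approximate $g$ and $g^\circ$ separately. For $0<y\le\sqrt S$, this covers the vectors $(\psi(z_t))_t$ by at most $2(2eS/y^2)^{40p}$ Euclidean balls of radius $y$. By Dudley's bound, the expectation over the signs is at most

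$$C\int_0^{\sqrt U}\sqrt{p\log(2eS/y^2)}\,dy\le C\sqrt{pU\log(eS/U)}\le C\sqrt{p\,(\Lambda U+e^{-\Lambda}S)}.$$

The last step uses $\log x\le x-1$ at $x=e^{-\Lambda}S/U$. The final bound also holds trivially if $U=0$.

We have $e^{-\Lambda}\mathrm ES\le2q$. Symmetrization and contraction give $\mathrm EU\le q+C\mathfrak R$. By Jensen's inequality, $\mathfrak R^2\le Cp\Lambda(q+\mathfrak R)$. Since $p\Lambda\le k$,

$$\mathrm EZ\le2\mathfrak R\le C(\sqrt{qk}+k).$$

*Step 2: the remainders on the adaptive sample.* We transfer the tail bound through a convex function, as in [18]. Let $\beta=1+\sqrt{q/k}$. By (10) and Step 1, there is an absolute constant $C_1$ with $\Pr[Z>C_1\beta(k+y)]\le e^{-y}$ for all $y\ge0$. Hence

$$\mathrm E\exp\Big(\frac Z{2C_1\beta}-\frac k2\Big)\le2 .$$

By Jensen's inequality, the same holds with $\mathrm E[Z\mid\mathcal F_m]$ in place of $Z$. Recall that $k\ge1+\log(1/\delta)$. Markov's inequality and Lemma 5 then give, with probability at least $1-\delta/2$,

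$$\sup_{\psi\in\Psi}|M(\psi)|\le2\tau\,\mathrm E[Z\mid\mathcal F_m]\le C(\sqrt{sk}+\tau k). \tag{11}$$

The class $\Psi$ is closed under absolute values. On the event (11), every $\psi\in\Psi$ therefore satisfies

$$V(\psi)\le2\tau mP[|\psi|]\le2s,\qquad\widehat V(\psi)\le2\tau\big(mP[|\psi|]+M(|\psi|)\big)\le C(s+\tau^2k). \tag{12}$$

*Step 3: the finite cover.* Let $\varphi^\circ\in A+bG^\circ$, so that $|\varphi^\circ|\le2$. For $|y|\le1/2$, we have $e^y\le1+y+y^2$ and $e^{y-y^2}\le1+y$. For $|\lambda|\le1/(4\tau)$, successive conditioning thus gives

$$\mathrm E\,e^{\lambda M(\varphi^\circ)-\lambda^2V(\varphi^\circ)}\le1,\qquad\mathrm E\,e^{\lambda M(\varphi^\circ)-\lambda^2\widehat V(\varphi^\circ)}\le1 .$$

Use these with $\lambda=\pm\lambda_0$, where $1/\lambda_0=4\tau+\sqrt{s/k}$. By a union bound, with probability at least $1-\delta/2$, every such $\varphi^\circ$ satisfies

$$|M(\varphi^\circ)|\le\lambda_0\min\big(V(\varphi^\circ),\widehat V(\varphi^\circ)\big)+Ck/\lambda_0. \tag{13}$$

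Now let $\varphi=a+bg$ satisfy $\min(V(\varphi),\widehat V(\varphi))\le s$. Write $\varphi=\varphi^\circ+\psi$, with $\varphi^\circ=a+bg^\circ$ and $\psi\in\Psi$. Both $\sqrt V$ and $\sqrt{\widehat V}$ are seminorms. By (12), the minimum in (13) is therefore at most $C(s+\tau^2k)$, which gives $|M(\varphi^\circ)|\le C(\sqrt{sk}+\tau k)$. Adding (11) completes the proof. □

## B Lower bound for the weighted empirical loss

The sampler descends a binary tree and collects one fluctuation per level. This device comes from lower bounds in online learning [3, 16]. Here it is carried out with a fixed target and fixed labels, under the moment constraint.

*Proof of Proposition 1.* Let $N=m/(dp)$, which we may take larger than any absolute constant. Set

$$K=\Big\lfloor\frac{\log_2N}8\Big\rfloor,\qquad\ell=\Big\lfloor\frac mK\Big\rfloor,\qquad\eta=\sqrt{\frac d{6p\ell}},$$

$$W=\ell\eta,\qquad w_0=10^{-4}\,4^{-K},\qquad\Delta=\frac{KW}m .$$

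For large $N$, we have $W\ge1$ and $\eta/2\le\Delta\le\eta$. Also $\sqrt{K/(6N)}\le p\eta\le\sqrt{K/N}$.

*Target and hypotheses.* The space consists of $p$ disjoint components and one further point $*$. Component $i$ contains a point $o_i$ and one *node* for each nonempty binary string of length at most $K$. Each node has $P$-mass $\eta$, each $o_i$ has mass $K\eta-\Delta/8$, and $*$ has the remaining mass.

A *path* is the set of the $K$ nonempty prefixes of a string of length $K$. A hypothesis selects, in each component, either a path or $\{o_i\}$. It equals one on the selected points and zero elsewhere. All labels are zero, so $L_h=h$.

Suppose two points of a component lie in a common selectable set. Then they are nodes, and every selectable set containing the deeper one contains the other. Hence no two points of a component are shattered. The set $\{o_1,\dots,o_p\}$ is shattered, so the VC dimension is $p$.

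*Sources.* The first $K\ell$ rounds form $K$ phases of length $\ell$. Each component has a current string, initially empty. During a phase, the two one-bit extensions of each current string are *starved*. At the end of the phase, each current string is replaced by the extension that was drawn fewer times in that phase, with ties broken by a fixed rule. No node is starved after round $K\ell$.

Let $Q_t=P/W$ on starved nodes and $Q_t=P/w_0$ on all other points except $*$, which receives the remaining mass. Both $P$ and $Q_t$ give the complement of $*$ a mass of at most

$$\frac{p\,2^{K+2}\eta}{w_0}\le4\cdot10^4\,N^{-1/8}\sqrt K\le\frac14$$

for large $N$. So both are well defined, and $w_t(*)\le4/3$. Consequently

$$d_2(P\|Q_t)=P[w_t]\le\frac43+2p\eta W=\frac43+\frac d3\le d .$$

*Starved rounds.* Fix a component and a phase, and condition on the earlier rounds. Let $\nu$ and $\nu'$ be the counts of the two starved nodes in this phase. Each node is drawn with probability $1/\ell$ per round, so $\mathrm E\nu=\mathrm E\nu'=1$.

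The difference $\nu-\nu'$ is a sum of $\ell$ independent symmetric variables with values in $\{-1,0,1\}$. Its second moment is $2$ and its fourth moment is at most $14$. Hölder's inequality gives $\mathrm E|\nu-\nu'|\ge2^{3/2}/\sqrt{14}>2/3$. Therefore

$$\mathrm E\big[1-\min(\nu,\nu')\big]=\tfrac12\,\mathrm E|\nu-\nu'|\ge\tfrac13 .$$

Let $S_i$ be $W/m$ times the sum of $1-\min(\nu,\nu')$ over the $K$ phases, in component $i$. Then $S_i\le\Delta$ and $\mathrm ES_i\ge\Delta/3$.

*Other rounds.* For a point $x$ of component $i$, let

$$\xi_x=\frac1m\sum_{t:\ x\text{ not starved}}\big(P(x)-w_01_{x_t=x}\big).$$

This is a sum of martingale differences, so $\mathrm E\xi_x^2\le w_0P(x)/m$. Let $\Xi_i$ be the sum of $|\xi_x|$ over component $i$. Since $m\eta\ge W\ge1$,

$$\mathrm E\,\Xi_i\le\big(2^{K+1}+\sqrt K\big)\sqrt{w_0\eta/m}\le0.04\,\eta\le\Delta/12 .$$

Thus $Z_i=S_i-\Xi_i$ satisfies $Z_i\le\Delta$ and $\mathrm EZ_i\ge\Delta/4$. Any variable with these two properties exceeds $\Delta/8$ with probability at least $1/7$. This applies to each $Z_i$ and to their average.

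*The first event.* In component $i$, the path followed by the sampler has true loss $K\eta$. Its weighted empirical loss is

$$K\eta-S_i-\sum_{x\text{ on the path}}\xi_x .$$

The hypothesis $h$ that selects these $p$ paths therefore satisfies $R(h)-\widehat R_w(h)\ge\sum_iZ_i$. This exceeds $p\Delta/8$ with probability at least $1/7$.

*The second event.* The weighted empirical loss of $\{o_i\}$ is $K\eta-\Delta/8-\xi_{o_i}$. If $Z_i>\Delta/8$, the sampler's path has strictly smaller weighted empirical loss. Every minimizer of $\widehat R_w$ then selects a path in component $i$, which adds $\Delta/8$ to its excess risk.

The number of such components is at most $p$ and has mean at least $p/7$. It is therefore at least $p/14$ with probability at least $1/14$, and the excess risk is then at least $p\Delta/112$.

Finally, $p\Delta\ge\frac12\sqrt{K/(6N)}\ge c\sqrt{\frac{dp}m\log\frac m{dp}}$, which proves both claims. □
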